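# Locality Is Stability: An Exact Criterion for Networked MARL with Many Weak Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized methods for average-reward networked multi-agent reinforcement learning rely on value-locality. The general certificates for it, from Dobrushin's row sums to the policy-dependent condition $\rho(E^{\mathrm s}+E^{\mathrm a}\Pi(\pi))<1$ of Chakraborty et al. (2026), add up influences in absolute value. They are only sufficient, and they miss cancellation between different paths through the network.

We prove a necessary and sufficient criterion for networks in which each agent has a bounded number of strong links and any number of smooth, individually weak links. The total strength of the weak links may be any constant. If the strong links pass the existing certificate, influence decays geometrically exactly when it decays in a fluid system where the weak interactions are replaced by their means. Without strong links, the criterion is that the mean-field map has a globally attracting, linearly stable equilibrium, and the two decay rates agree. How weak a link must be does not depend on the number of agents, and no symmetry, monotonicity or reversibility is used.

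Two consequences follow. Locality can hold in a window of softmax temperatures and fail on both sides of it. Moreover, in networks with only weak links where each agent has some control over its own transition, one stabilizing policy is enough to remove the locality–optimality tradeoff. Under a bounded-span condition, a value-local periodic policy comes within $\varepsilon$ per agent of the unregularized centralized optimum.

**Keywords:** Multi-agent reinforcement learning, correlation decay, mean-field stability

## 1 Introduction

In networked multi-agent reinforcement learning (MARL), the joint state space grows exponentially with the number of agents $n$. Scalable algorithms therefore replace each agent's value function by one that depends on a $\kappa$-hop neighborhood (Qu et al., 2020). The replacement is accurate when the system is *value-local*, so that distant agents have exponentially small influence on an agent's long-run value. Under the average-reward criterion no discount factor supplies this decay, and it must be derived from the dynamics.

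The general tool is due to Dobrushin (1968). Let $C^\pi_{ji}$ be the largest effect of agent $i$'s state on the law of agent $j$'s next state. Qu et al. (2020) ask that a policy-independent bound on this matrix have row sums below one. Chakraborty, Rege, Monteleoni and Chen (2026) brought the policy into the condition. They show that
$$C^\pi\preceq H^\pi:=E^{\mathrm s}+E^{\mathrm a}\Pi(\pi),$$
where $E^{\mathrm s}$ and $E^{\mathrm a}$ are the sensitivities of the environment to states and actions, and $\Pi(\pi)$ is the sensitivity of the policy. They certify locality when $\rho(H^\pi)<1$. A high softmax temperature makes $\Pi(\pi)$ small, which leads them to a tradeoff between locality and optimality. Two questions remain. Which policies actually make a network local? How much reward does locality actually cost?

The matrix $H^\pi$ looks like the closed-loop matrix of a linear control system, with absolute values taken on every entry. Feedback can therefore only increase it, and if $\rho(E^{\mathrm s})\ge1$ no policy is certified. One would like to restore the signs. In a Markov chain this is not legitimate in general. Two opposite influences that travel along different paths leave different random configurations behind, and a nonlinear value function can tell them apart.

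We show that the signs can be restored along *weak* links. These are links of weight at most $\eta$ that enter through smooth functions of neighborhood averages. Averaging over a $\Delta$-regular graph gives $\eta=1/\Delta$.

The result does not follow from the usual mean-field approximation. That approximation has error of order $\sqrt\eta$ at every agent, which exceeds the influences to be measured and does not shrink with time or distance. We prove instead that the *response* to one agent's perturbation is approximated with small total error, uniformly over all observables. An estimate of this form can be iterated indefinitely.

Our first result (Theorem 1) compares the true influence, from above and below, with the response of single-agent marginals in a fluid system. The bound of Chakraborty et al. is then needed only for the strong links, and the weak links are treated exactly. Our second result (Theorem 2) concerns networks with only weak links. There a policy is local if and only if it stabilizes the mean-field dynamics. The decay rate is that of one signed Jacobian, evaluated at the equilibrium the policy produces. Both results hold for all $n$ once $\eta$ is below a constant.

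Section 4 computes the temperature window in a network where $\rho(C^\pi)>1$ for every policy, so that no one-step Dobrushin certificate applies. Raising the temperature out of the window destroys locality. Section 5 addresses the cost. Theorem 3 turns any one stabilizing policy into a value-local policy that competes with the centralized optimum, without regularization and without a small bound on the total coupling.

**Related work.** The most recent average-reward analysis we know of (Zhang et al., 2026) assumes the row-sum condition of Qu et al. (2020). Global guarantees for localized policies have used strong entropy regularization (Zhang et al., 2022, 2026). Stability is known to give spatial decay for linear systems (Shin et al., 2023). Mean-field stability is known to control the long-run behavior of exchangeable populations (Ying, 2016; Barbour et al., 2022). To our knowledge, its equivalence with locality on general networks is new. Appendix A says more and credits the techniques we borrow.

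## 2 Setup and preliminaries

Agent $j\in[n]$ has a finite state set $\mathcal S_j$ and a finite action set $\mathcal A_j$. The dynamics factor as $P(s'\mid s,a)=\prod_jP_j(s'_j\mid s,a)$ and the policy as $\pi(a\mid s)=\prod_j\pi_j(a_j\mid s)$. Write $Tf(s)$ for the expectation of $f$ after one step from $s$ under $\pi$.

For a signed measure $u$ of mass zero, let $\|u\|_{\mathrm{TV}}=\frac12\sum_b|u(b)|$. For a matrix $M$, let $\|M\|$ be the larger of its maximal absolute row sum and its maximal absolute column sum. The entry $M_{ji}$ always describes an influence of $i$ on $j$. In particular, $E^{\mathrm s}_{ji}$ and $E^{\mathrm a}_{ji}$ are the largest total-variation changes of $P_j$ caused by changing $s_i$ and $a_i$, respectively, and $\Pi_{ji}$ is the largest change of $\pi_j$ caused by changing $s_i$.

**Oscillations and locality.** Let $\delta_i(f)$ be the largest change of $f$ under a change of coordinate $i$, and let $\delta(f)=(\delta_i(f))_i$. The *gain* of a Markov kernel $K$ is
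$$\gamma(K)=\max_{p\in\{1,\infty\}}\ \sup_{f\text{ nonconstant}}\frac{\|\delta(Kf)\|_p}{\|\delta(f)\|_p}.$$
It is submultiplicative. The one-step lemma of Chakraborty et al. states that $\delta(Tf)\le(H^\pi)^\top\delta(f)$, so $\gamma(T^t)\le\|(H^\pi)^t\|$.

**Definition 1.** Let $C\ge1$ and $\lambda\in(0,1)$. A policy is *$(C,\lambda)$-local* if $\gamma(T^t)\le C\lambda^t$ for all $t$. For a time-dependent policy we require this bound for every product of $t$ consecutive steps.

The constants must be independent of $n$ to be useful. The next proposition explains the name.

**Proposition 1 (Locality of values).** Suppose a stationary policy is $(C,\lambda)$-local. Then it has a unique stationary law $d^\pi$, and from every start the law at time $t$ is within $nC\lambda^t$ of $d^\pi$ in total variation. For every reward $f$, the Poisson solution $h=\sum_{t\ge0}(T^tf-d^\pi(f))$ satisfies, for $p\in\{1,\infty\}$,
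$$\|\delta(h)\|_p\le\frac{C\|\delta(f)\|_p}{1-\lambda},\qquad \Big\|h-\sum_{t\le\kappa}\big(T^tf-d^\pi(f)\big)\Big\|_\infty\le\frac{C\lambda^{\kappa+1}}{1-\lambda}\|\delta(f)\|_1 .$$
Conversely, suppose every finite-horizon value function $v=\sum_{r\le t}T^rf_r$ satisfies $\|\delta(v)\|_p\le C\max_r\|\delta(f_r)\|_p$ for $p\in\{1,\infty\}$. Then the policy is local, with constants depending only on $C$.

If $f$ is one agent's reward, the truncated sum involves only agents within $O(\kappa)$ links of it. This is the exponential decay used by localized critics. The truncation bound is also the only consequence of the certificate used in the policy-improvement theorem of Chakraborty et al., so that theorem extends to every local policy.

**Strong and weak links.** The strong links form an undirected graph $G$ with closed neighborhoods $N(j)$. The weak links form a nonnegative matrix $W$ with $\|W\|\le1$. A *field* at $j$ is a weighted average
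$$y_j(x)=\sum_iW_{ji}\,\varphi_{ji}(x_i),\tag{1}$$
where the features $\varphi_{ji}$ take values in a Euclidean unit ball. They may have either sign and may differ from link to link.

**Definition 2.** Let $B\ge1$ and $\eta\le1$. An environment and a policy form a *$(B,\eta)$-network* if the following hold.

1. We have $|\mathcal S_j||\mathcal A_j|\le B$, $|N(j)|\le B$ and $W_{ji}\le\eta$ for all $i,j$.
2. The law $\pi_j$ depends on $s_{N(j)}$ and on a field $y^\pi_j(s)$. The law $P_j$ depends on $(s,a)_{N(j)}$ and on a field $y^P_j(s,a)$.
3. Each of these laws is a $C^2$ function of its field near the convex hull of the field's range. On that hull, each of its probabilities $k$ satisfies
$$|\nabla_yk|\le Bk,\qquad\|\nabla_y^2k\|_{\mathrm{op}}\le B.\tag{2}$$

Softmax laws with smooth logits satisfy (2). The dependence on strong neighbors, including the agent itself, is arbitrary and may be deterministic. The total influence along weak links can be of order $B$, far beyond Dobrushin's condition. Throughout, $c$ denotes a constant that depends only on $B$ and may change from line to line.

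Write $H=E^{\mathrm s}+E^{\mathrm a}\Pi$ for the matrix of Chakraborty et al. computed *with the fields held fixed*, each of the three sensitivities being maximized over the field values. Thus $H$ sees only the strong links.

**The fluid system.** The *fluid system* is the process obtained by replacing each field, at each step, by its expectation under the current law of that same process. Its strong links are unchanged and its fields are deterministic.

Take $s,s'$ that differ only at $i$, and start the fluid system from $s'$ with probability $\epsilon$ and from $s$ otherwise. Let $\dot\mu_{t,j}$ be the derivative at $\epsilon=0$ of the law of $(s_j,a_j)$ at step $t$. A *response matrix* at step $t$ has $i$-th column $(\|\dot\mu_{t,j}\|_{\mathrm{TV}})_j$, with one pair $s,s'$ chosen for each $i$. Let $\widehat\gamma_t$ be the largest norm of such a matrix. Absolute values are taken only after $t$ steps, so all cancellations are retained.

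## 3 Signed influence and locality

Proofs for this section are in Appendix B.

**Theorem 1 (True influence and fluid response).** In every $(B,\eta)$-network, for every $t\ge1$,
$$\gamma(T^t)\le\|H^t\|+c\|W\|\sum_{r<t}\|H^{t-1-r}\|\,\widehat\gamma_r+c^t\sqrt\eta,\tag{3}$$
$$\widehat\gamma_t\le c\,\gamma(T^t)+c^t\sqrt\eta.\tag{4}$$

With no weak links, (3) is the bound of Chakraborty et al. The error term grows with $t$, but submultiplicativity means that we need (3) at only one horizon.

**Corollary 1 (An exact test).** Fix $B$, $C$ and $\lambda<\lambda'<1$. There are $t_0$, $C'$ and $\eta_0>0$, depending only on these numbers, such that the following hold in every $(B,\eta)$-network.

(a) Suppose $\eta\le\eta_0$, $\|H^t\|\le C\lambda^t$ for all $t$, and $\widehat\gamma_t\le C\lambda^t$ for $t<t_0$. Then the policy is $(C',\lambda')$-local.

(b) If the policy is $(C,\lambda)$-local, then $\widehat\gamma_t\le(cC+1)\lambda^t$ for every $t$ with $(c/\lambda)^t\sqrt\eta\le1$.

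So when the strong links are certified and $\eta$ is small, every local policy passes the test in (a), with a larger value of $C$.

The proof of Theorem 1 follows a perturbation along the strong links with the fields frozen, which costs $H$ per step. Each affected agent also shifts many fields slightly. These shifts can have large total size, but their Euclidean norm is $O(\sqrt\eta)$, so they are nearly undetectable in the next random configuration. Their effect on any observable is consequently almost linear. It is also almost independent of the local randomness that produced them. They can therefore be replaced by their means, and the means add with their signs.

**An instance of the gap.** Let states and actions be $\pm1$. Let $Q$ be doubly stochastic and supported on a bounded-degree graph, and let $W=\mathbf 1\mathbf 1^\top/n$ with $n$ even. For $\alpha\in(0,1)$, set
$$\mathbb E[s'_j\mid s,a]=\alpha(Qs)_j+(1-\alpha)a_j,\qquad\mathbb E[a_j\mid s]=-\tanh\big((Ws)_j/\tau\big).$$
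Here $\rho(H^\pi)\to\alpha+(1-\alpha)/\tau$ as $n\to\infty$, so the existing certificate fails for $\tau<1$. The frozen matrix is $H=\alpha Q$.

The fluid means obey $m'=\alpha Qm-(1-\alpha)\tanh(Wm/\tau)$. Since $QW=WQ=W$, the mean-zero part of a perturbation is multiplied by $\alpha Q$ at each step. The constant part is multiplied by a number in $[\alpha-(1-\alpha)/\tau,\ \alpha]$, and from a balanced start this number is always the left endpoint. By Corollary 1, the threshold for large $n$ is $\tau=(1-\alpha)/(1+\alpha)$. For $\alpha=0.99$ this is about $0.005$.

**Networks without strong links.** Suppose $N(j)=\{j\}$ for all $j$. Fluid agents are then independent, and one step acts on the vector $\mu=(\mu_j)_j$ of their state laws by a *mean-field map* $F$.

Write $F(\mu)=\Phi(\mu,p(\mu))$. Here $p(\mu)$ is the family of decision rules that the policy selects at the mean fields, and $\Phi$ is determined by the environment. Then
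$$DF=\partial_\mu\Phi+\partial_p\Phi\,Dp$$
is the signed counterpart of $E^{\mathrm s}+E^{\mathrm a}\Pi(\pi)$.

For a block matrix $M$ such as $DF$, let $|M|$ be the matrix of the total-variation operator norms of its blocks, and let $\|M\|$ be the norm of $|M|$. Put $d(\mu,\mu')=\max_j\|\mu_j-\mu'_j\|_{\mathrm{TV}}$. We call $F$ *$(C,\lambda)$-stable* if it has a fixed point $\mu^\star$ such that
$$d\big(F^t(\mu),\mu^\star\big)\le C\lambda^t\quad\text{and}\quad\|DF(\mu^\star)^t\|\le C\lambda^t\qquad\text{for all }\mu\text{ and }t.\tag{5}$$

**Theorem 2 (Locality is mean-field stability).** Fix $B$, $C$ and $\lambda<\lambda'<1$. There are $C'$ and $\eta_0>0$, depending only on these numbers, such that in every $(B,\eta)$-network without strong links and with $\eta\le\eta_0$:

(a) if $F$ is $(C,\lambda)$-stable, then the policy is $(C',\lambda')$-local;

(b) if the policy is $(C,\lambda)$-local, then $F$ is $(C',\lambda')$-stable.

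No certificate is assumed here, even for an agent's own chain. A property of a chain with exponentially many states is decided by a deterministic map in $O(n)$ dimensions. Since $\lambda'$ can be arbitrarily close to $\lambda$, the rates agree as well. The theorem applies, for instance, on every $\Delta$-regular graph with $\Delta\ge1/\eta_0$, whatever its size or geometry.

## 4 Softmax temperature and locality

We now consider a network that the policy must actively stabilize. Agent $j$ has state $(x_j,z_j)\in\{\pm1\}^2$ and action $a_j\in\{\pm1\}$. The first component excites the neighbors and the second inhibits them. Only the second is controlled. Let $W$ be any doubly stochastic matrix with entries at most $\eta$, let $\beta>1$, and put $u=W(x-z)$. Set
$$\mathbb E[x'_j\mid s,a]=\tanh(\beta u_j),\qquad z'_j=a_j,\qquad\pi_j(a_j\mid s)\propto\exp(a_ju_j/\tau).$$

**Proposition 2 (A temperature window).** Fix $\beta>1$ and $\tau>0$.

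(a) If $2\beta\eta\le1$, then every product policy, softmax or not, has $\rho(H^\pi)\ge\rho(C^\pi)\ge\beta$.

(b) If $\frac1{\beta+1}<\tau<\frac1{\beta-1}$, then for all sufficiently small $\eta$ the softmax policy is local, with constants depending only on $\beta$ and $\tau$.

(c) If $\tau<\frac1{\beta+1}$ or $\tau>\frac1{\beta-1}$, then for every $(C,\lambda)$ the softmax policy fails to be $(C,\lambda)$-local once $\eta$ is sufficiently small.

The proof is in Appendix C. Above the window the policy reacts too little to offset the excitation, and below it the policy overcorrects. Locality is therefore not monotone in the temperature.

## 5 The price of locality

We work in a standard model of mean-field interaction on a network. There are no strong links, and all agents share one state set and one action set. The matrix $W$ is doubly stochastic, and $y_j(s)=\sum_iW_{ji}e_{s_i}$ is the weighted distribution of the neighbors' states. The transitions $P_j(\cdot\mid s_j,a_j,y_j)$ satisfy Definition 2. The reward is $\sum_jr_j(s_j,a_j,y_j)$, where $r_j\in[0,1]$ is $B$-Lipschitz in $y_j$. Agents may be heterogeneous, and no convexity is assumed.

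We make two assumptions.

- **(A1) Some control authority.** For all $j,x,y$, the linear map $\mathsf P_{j,x}(y):v\mapsto\sum_av(a)P_j(\cdot\mid x,a,y)$ sends the zero-sum vectors onto the zero-sum vectors, with a right inverse of Euclidean norm at most $B$.
- **(A2) One stabilizing policy.** Some stationary policy $\pi^0$ satisfying Definition 2 has a $(C,\lambda)$-stable mean-field map.

For binary states, (A1) says only that the action moves the transition probability by a fixed positive amount. By Theorem 2, (A2) amounts to the existence of one local policy of this form. Its reward may be arbitrarily poor.

For example, take $\pm1$ states and actions with $\mathbb E[s'_j\mid s,a]=\tanh(\beta((Ws)_j+a_j))$. Then $\rho(E^{\mathrm s})\to\beta$ as $\eta\to0$. Both assumptions hold for every $\beta>0$, because under $a\equiv1$ the fluid means are nonnegative after one step and then contract by a factor $\beta\operatorname{sech}^2\beta\le\frac12$.

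Let $V_\ell(s)$ be the optimal expected reward over $\ell$ steps from $s$. Let $\bar r^\star$ be the optimal average reward over all initial states and all centralized, history-dependent policies.

**Theorem 3 (Near-optimal local policies).** Assume (A1) and (A2), and fix $\ell\ge1$ and $\varepsilon>0$. There are $\eta_0>0$, $C'$ and $\lambda'<1$, depending only on $B,C,\lambda,\ell,\varepsilon$, with the following property. If $\eta\le\eta_0$, there is a $(C',\lambda')$-local periodic policy whose average reward satisfies
$$\bar r\ \ge\ \frac1\ell\min_sV_\ell(s)-\varepsilon n\ \ge\ \bar r^\star-\frac{\max_sV_\ell(s)-\min_sV_\ell(s)}{\ell}-\varepsilon n .$$
Under this policy each agent reads only the clock, its own state and its fields.

Suppose the usual bounded-span condition holds per agent, that is, $\max V_\ell-\min V_\ell\le Dn$ for all $\ell$. Taking $\ell\ge D/\varepsilon$ then gives a loss of at most $2\varepsilon$ per agent.

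The worst-start benchmark is also the right one without a span condition. A local policy forgets its initial state, so from every start it earns $\ell\bar r-O(n)$ over $\ell$ steps. Here the constant depends only on $B$, its locality constants and its period. Hence it satisfies $\bar r\le\frac1\ell\min_sV_\ell(s)+O(n/\ell)$. In this model, locality forfeits only reward that cannot be reached from every state in bounded time.

The policy alternates between two phases. It first runs $\pi^0$ to bring the fluid state near $\mu^\star$. It then tracks a near-optimal deterministic plan for a much longer time, using small corrections to cancel fluctuations of the fields. The plan is extracted from an optimal centralized policy by conditioning on a small random sample of agents. Appendix D gives the proof.

## 6 Conclusion

Along weak links, influence adds with its sign, and locality is equivalent to stability of the fluid closed loop. A policy can therefore create locality in an environment that no one-step Dobrushin certificate accepts. Under the assumptions of Section 5, it can do so at arbitrarily small cost in reward.

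The results have limits. The threshold $\eta_0$ is independent of $n$, but our value for it is very small. Strong links are still handled in absolute value. Condition (2) excludes transition probabilities that vanish at some field values and not at others. Finally, Theorem 3 proves existence, and finding its plan is a deterministic control problem that need not be convex.

## Appendix A Related work

Dobrushin's condition has been extended to general matrix norms (Dyer et al., 2009), still for nonnegative influence matrices. Signed spectral conditions are known for reversible Glauber dynamics (Eldan et al., 2022; Anari et al., 2023; Wang, 2026). They require the interaction to be small in spectrum. Our chains need not be reversible, and their one-step Jacobians may have any bounded norm.

Stable mean-field equilibria have long been used to study large systems. For exchangeable populations, Ying (2016) bounds the stationary approximation error, and Barbour et al. (2022) obtain concentration and cutoff through contractive couplings. Those arguments work with a finite-dimensional vector of counts, which a general network lacks. Durrett and Neuhauser (1994) use limiting equations to construct stationary laws of lattice systems. The closest result in spirit is that of De Masi et al. (2008), who derive decay of correlations from mean-field stability for a Gibbs measure with long but finite range.

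Near-optimality of mean-field controls is known for exchangeable systems (Gast et al., 2012) and for convex heterogeneous diffusions (Jackson and Lacker, 2023). Our Lemma 3 adapts the conditioning method of Montanari (2008), Raghavendra and Tan (2012), and Brandão and Harrow (2016). Lemma 1 is a standard propagation-of-chaos coupling (Sznitman, 1991). The converse in Proposition 1 is an argument in the style of Datko (1970). The main new ingredients are Lemma 2(iii) and Proposition 3.

## Appendix B Proofs from Sections 2 and 3

### B.1 Proof of Proposition 1

Changing one coordinate at a time gives
$$\max T^tf-\min T^tf\le\|\delta(T^tf)\|_1\le C\lambda^t\|\delta(f)\|_1 .$$
The mean of $f$ under any stationary law lies between this maximum and minimum. This proves uniqueness, convergence of the series and the truncation bound. Indicator functions have $\|\delta(f)\|_1\le n$, which gives the mixing bound. The bound on $\delta(h)$ follows from subadditivity of $\delta$.

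For the converse, taking only $f_t$ nonzero gives $\gamma(T^t)\le C$. Taking $f_r=T^{t-r}f$ then gives $(t+1)\gamma(T^t)\le C^2$. Submultiplicativity turns these two bounds into geometric decay. ∎

### B.2 Two lemmas on layers

One step of the network consists of a policy layer $s\mapsto(s_j,a_j)_j$ followed by an environment layer. Each *layer* is a product kernel
$$K(x,\cdot)=\bigotimes_jk_j\big(\cdot\mid x_{N(j)},y_j(x)\big)$$
satisfying (1) and (2). Write $K^y$ for the layer with its fields frozen at $y$. Write $x^{j\to b}$ for $x$ with coordinate $j$ set to $b$. Distances are measured in $G$.

Let $A$ be the sum of $B(W+W^\top)$ and the matrix with entries $\mathbf 1\{i\in N(j)\}$. Then $A$ is symmetric, $A\succeq I$ entrywise, and $\|A\|\le3B$. By (2), moving a field by $v$ moves the corresponding law by at most $B|v|/2$ in total variation. So changing $x_i$ moves the law of output $j$ by at most $A_{ji}$. Coupling the outputs maximally, coordinate by coordinate, gives
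$$\delta(Kg)\le A\,\delta(g),\qquad\delta(K^yg)\le A\,\delta(g).$$

Fix layers $K_0,\dots,K_{t-1}$ with fields $y_0,\dots,y_{t-1}$, and a product law $\nu_0$. Let $X$ be the chain started from $\nu_0$. The fluid chain $\bar X$ has laws $\nu_r$ given by
$$\bar y_r=\nu_r(y_r),\qquad\nu_{r+1}=\nu_rK_r^{\bar y_r}.$$

**Lemma 1 (Fields concentrate).** The two chains can be coupled so that $\mathbb P(X_{r,j}\ne\bar X_{r,j})$ and $\mathbb E|y_{r,j}(X_r)-\bar y_{r,j}|$ are at most $c^{r+1}\sqrt\eta$ for all $r,j$.

*Proof.* Coordinates of $\bar X_r$ at distance more than $2r$ are independent. Hence $\mathbb E|y_{r,j}(\bar X_r)-\bar y_{r,j}|^2\le B^{2r}\eta$. Start the chains together and couple them maximally at each coordinate. Put $e_r=\max_j\mathbb P(X_{r,j}\ne\bar X_{r,j})$. Then
$$\mathbb E|y_{r,j}(X_r)-\bar y_{r,j}|\le2e_r+B^r\sqrt\eta,\qquad e_{r+1}\le Be_r+B\big(2e_r+B^r\sqrt\eta\big).$$
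Since $e_0=0$, induction finishes the proof. ∎

**Lemma 2 (Small field shifts).** Fix a layer $K$ and a function $g$, and put $\Lambda_l(x)=\nabla_{y_l}(K^yg)(x)\big|_{y=y(x)}$.

(i) If $|y_l-y'_l|\le v_l$ for all $l$, then $\|K^y(x,\cdot)-K^{y'}(x,\cdot)\|_{\mathrm{TV}}\le B\|v\|_2$.

(ii) If $|y_l-y_l(x)|\le v_l$ for all $l$, then
$$\Big|K^yg(x)-Kg(x)-\sum_l\Lambda_l(x)\cdot\big(y_l-y_l(x)\big)\Big|\le c\|v\|_2\sum_lv_l\,\delta_l(g).$$

(iii) Fix an agent $m$ and vectors $w_l$ with $|w_l|\le W_{lm}$. Then $\Psi=\sum_lw_l\cdot\Lambda_l$ satisfies
$$|\Psi|\le c\,(A\delta(g))_m,\qquad\delta(\Psi)\le c\sqrt\eta\,A\,\delta(g).$$

*Proof.* (i) By (2), the two laws at $l$ have the same support, log-ratio at most $Bv_l$ in absolute value, and $\ell_1$ distance at most $Bv_l$. Their symmetrized relative entropy is therefore at most $B^2v_l^2$. Sum over $l$ and apply Pinsker's inequality.

(ii) Let $Y\sim K^y(x,\cdot)$ and fix a letter $b_0$. Then
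$$\nabla_{y_l}K^yg(x)=\sum_b\nabla k_l(b\mid x_{N(l)},y_l)\ \mathbb E\big[g(Y^{l\to b})-g(Y^{l\to b_0})\big].$$
The integrand is bounded by $\delta_l(g)$, so this gradient has norm at most $B\delta_l(g)$. Along the segment from $y(x)$ to $y$, each $\nabla k_l(b)$ changes by at most $Bv_l\le B\|v\|_2$. By (i), each expectation changes by at most $2B\|v\|_2\delta_l(g)$. Integrate along the segment.

(iii) The first bound follows from $|\Lambda_l|\le B\delta_l(g)$.

For the second, let $Y\sim K(x,\cdot)$ and $\zeta_l=w_l\cdot\nabla\log k_l(Y_l\mid x_{N(l)},y_l(x))$. The $\zeta_l$ are independent and centered, $|\zeta_l|\le BW_{lm}\le B\eta$, and $\Psi(x)=\mathbb E[g(Y)\sum_l\zeta_l]$.

Let $x'$ differ from $x$ only at $i$, and define $Y'$ and $\zeta'_l$ in the same way. Couple the pairs $(Y_l,Y'_l)$ maximally and independently, so that $\mathbb P(Y_l\ne Y'_l)\le A_{li}$. Then
$$\Psi(x)-\Psi(x')=\mathbb E\Big[\big(g(Y)-g(Y')\big)\sum_{l'}\zeta_{l'}\Big]+\sum_l\mathbb E\big[g(Y')(\zeta_l-\zeta'_l)\big].$$

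In the first term use $|g(Y)-g(Y')|\le\sum_l\delta_l(g)\mathbf 1\{Y_l\ne Y'_l\}$. The sum $\sum_{l'\ne l}\zeta_{l'}$ is independent of the $l$-th pair. Its second moment is at most $B^2\sum_{l'}W_{l'm}^2\le B^2\eta$. So the first term is at most $2B\sqrt\eta\sum_lA_{li}\delta_l(g)$ in absolute value.

In the second term, $\zeta_l-\zeta'_l$ is centered and independent of $Y'_{-l}$. The $l$-th summand is therefore at most $\delta_l(g)\,\mathbb E|\zeta_l-\zeta'_l|$ in absolute value. It remains to show that $\mathbb E|\zeta_l-\zeta'_l|\le c\eta A_{li}$.

If $i\in N(l)$, this holds because $A_{li}\ge1$. Otherwise the laws $k,k'$ of $Y_l,Y'_l$ differ only through a field shift of size at most $2W_{li}$. The event $Y_l\ne Y'_l$ contributes at most $2B\eta A_{li}$. Its complement contributes at most
$$\eta\sum_{b:\,k(b)>0}k(b)\Big|\frac{\nabla k(b)}{k(b)}-\frac{\nabla k'(b)}{k'(b)}\Big|\le\eta\sum_b\Big(|\nabla k(b)-\nabla k'(b)|+B|k(b)-k'(b)|\Big)\le c\eta W_{li}.\qquad∎$$

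### B.3 The response identity

Fix an agent $i$ and a signed measure $u$ on its alphabet, with mass zero and $\|u\|_{\mathrm{TV}}\le1$. Put $\dot\nu_0=u\otimes\bigotimes_{l\ne i}\nu_{0,l}$. The linearized fluid system is
$$\dot y_{r,j}=\dot\nu_r(y_{r,j}),\qquad\dot\nu_{r+1}(g)=\dot\nu_r\big(K_r^{\bar y_r}g\big)+\sum_j\dot y_{r,j}\cdot\nabla_{y_j}\nu_r\big(K_r^yg\big)\Big|_{y=\bar y_r}.\tag{6}$$
The field $y_{r,j}$ oscillates by at most $2W_{jl}$ in coordinate $l$, and the gradient in (6) has norm at most $B\delta_j(g)$. Induction therefore gives
$$|\dot\nu_r(g)|\le c^r(A^r\delta(g))_i,\qquad|\dot y_{r,j}|\le c^{r+1}(A^{r+1})_{ji}.\tag{7}$$

**Sources.** A *source* $\alpha$ consists of a birth time $r_\alpha$, an agent $j_\alpha$, a signed measure $\sigma_\alpha$ of mass zero, and a weight $w_\alpha$. There are two kinds.

- The initial source has birth time $0$, agent $i$, measure $u$ and weight $1$.
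- For each $r<t$ and each $j$, there is a source with birth time $r+1$, agent $j$, weight $|\dot y_{r,j}|$ and random measure
$$\sigma_\alpha=\dot y_{r,j}\cdot\nabla k_{r,j}\big(\cdot\mid X_{r,N(j)},\,y_{r,j}(X_r)\big).$$

In both cases $\sum_b|\sigma_\alpha(b)|\le cw_\alpha$.

**Frozen copies.** For a source $\alpha$ and a letter $b$, the *frozen copy* $Z=Z^{\alpha,b}$ starts at time $r_\alpha$ from $X_{r_\alpha}^{j_\alpha\to b}$. It then moves with the kernels $K_v^{y_v(X_v)}$, so it uses the fields of $X$.

We couple it to $X$ independently across coordinates. For two laws $k,k'$ we use the maximal coupling
$$\operatorname{diag}(k\wedge k')+\frac{(k-k')_+\otimes(k'-k)_+}{\|k-k'\|_{\mathrm{TV}}},$$
whose second term is zero when $k=k'$. This is a Lipschitz function of $(k,k')$. In a policy layer we apply it to the actions, since the states are copied. Up to time $t$, the processes $Z$ and $X$ differ only within distance $t$ of $j_\alpha$.

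For $v\ge r_\alpha$, define
$$R_{\alpha,v}(g)=\sum_b\mathbb E\Big[\sigma_\alpha(b)\big(g(Z_v^{\alpha,b})-g(X_v)\big)\Big].$$
Let $\bar R_{\alpha,v}$ be the same quantity for the fluid chain, with every field, including the one in $\sigma_\alpha$, replaced by $\bar y$. Write $\bar{\mathbb E}$ for expectation in that fluid version. Unrolling (6) gives
$$\dot\nu_v(g)=\sum_{\alpha:\,r_\alpha\le v}\bar R_{\alpha,v}(g).\tag{8}$$

**Negligible terms.** Fix a function $f$ of $X_t$. Call a quantity *negligible at $j$* if its absolute value is at most $c^t\sqrt\eta\,(A^{ct}\delta(f))_j$, for an integer $c$ depending only on $B$. We use two closure properties.

- Every agent $m$ within distance $2t$ of $j$ has $(A^{2t})_{jm}\ge1$. So a sum, over such $m$, of terms negligible at $m$ is negligible at $j$.
- By (7), a sum over all sources of $w_\alpha$ times a term negligible at $j_\alpha$ is negligible at $i$.

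Call a function *additive* if it is a sum of functions of single coordinates.

**Proposition 3 (Response identity).** Up to an error negligible at $i$, the true response $\dot\nu_0(K_0\cdots K_{t-1}f)$ equals:

(a) $\sum_\alpha R_{\alpha,t}(f)$, for every $f$;

(b) $\dot\nu_t(f)$, if $f$ is additive;

(c) $\dot\nu_t(\tilde f)$, if there are no strong links, where $\tilde f(x)=\sum_j\mathbb Ef(X_t^{j\to x_j})$. This function is additive and satisfies $\delta(\tilde f)\le\delta(f)$.

*Proof.* Put $g_v=K_v\cdots K_{t-1}f$, so that $g_t=f$ and $\delta(g_v)\le A^t\delta(f)$. Define
$$S_v=\sum_{\alpha:\,r_\alpha\le v}R_{\alpha,v}(g_v).$$
Then $S_0$ is the true response and $S_t$ is the sum in (a). We show that each difference $S_v-S_{v+1}$ is negligible at $i$.

Fix $v<t$ and a source $\alpha$ at agent $j$ with $r_\alpha\le v$. Let $\Lambda_l$ be as in Lemma 2, for the layer $K_v$ and the function $g_{v+1}$. Below, $\approx$ means equality up to $w_\alpha$ times a term negligible at $j$.

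*Step 1: linearization.* The measure $\sigma_\alpha$ is determined by time $v$. Conditioning on the history up to that time gives
$$R_{\alpha,v}(g_v)-R_{\alpha,v+1}(g_{v+1})=\sum_b\mathbb E\Big[\sigma_\alpha(b)\,\big(K_v^{y_v(Z_v)}-K_v^{y_v(X_v)}\big)g_{v+1}(Z_v)\Big],\tag{9}$$
where $Z=Z^{\alpha,b}$. Let $D$ be the ball of radius $t$ around $j$. The two fields at $l$ differ by at most $2\sum_{m\in D}W_{lm}$. The vector of these bounds has Euclidean norm at most $2|D|\sqrt\eta$.

By Lemma 2(ii) at the point $Z_v$, we may replace the kernel difference in (9), at negligible cost, by
$$\sum_l\Lambda_l(Z_v)\cdot\big(y_{v,l}(Z_v)-y_{v,l}(X_v)\big)=\sum_{m\in D}\sum_e\big(\mathbf 1\{Z_{v,m}=e\}-\mathbf 1\{X_{v,m}=e\}\big)\Psi_{m,e}(Z_v).$$
Here $e$ runs over the alphabet of agent $m$, and $\Psi_{m,e}=\sum_lW_{lm}\varphi_{lm}(e)\cdot\Lambda_l$. By Lemma 2(iii), replacing $\Psi_{m,e}(Z_v)$ by $\Psi_{m,e}(X_v)$ also has negligible cost.

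*Step 2: decoupling.* Fix $b,m,e$. Write $\Psi=\Psi_{m,e}$ and
$$\xi=\sigma_\alpha(b)\big(\mathbf 1\{Z_{v,m}=e\}-\mathbf 1\{X_{v,m}=e\}\big).$$
We claim that
$$\mathbb E\big[\xi\,\Psi(X_v)\big]\approx\bar{\mathbb E}[\xi]\ \mathbb E\big[\Psi(X_v)\big].\tag{10}$$

Consider the space-time cone
$$\mathcal C=\{(r,l):0\le r\le t,\ \operatorname{dist}(l,j)\le2t-r\}.$$
It has at most $c^t$ sites, and it contains the strong-link parents of each of its sites. Modify the pair process by using the fluid field to draw every site of $\mathcal C$. Use the fluid field in $\sigma_\alpha$ as well.

The total variation distance between two path laws is at most the expected sum of the distances between their one-step kernels. By Lemma 1 and the Lipschitz property of the coupling, the modification therefore changes the path law by at most $c^t\sqrt\eta$. By Lemma 1 and (2), it changes $\sigma_\alpha$ by at most $c^t\sqrt\eta\,w_\alpha$ in mean. In view of the bound on $|\Psi|$, it suffices to prove (10) for the modified process.

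In the modified process, the variables in $\mathcal C$ evolve autonomously, have their fluid law, and determine $\xi$. Conditioned on them, the other coordinates of $X$ follow their original kernels, with the values in $\mathcal C$ imposed.

Take two possible values of the variables in $\mathcal C$, and couple the two conditioned chains maximally. At time $v$, their vector of disagreement probabilities is at most $\sum_{r\le t}A^r\mathbf 1_{D'}$, where $D'$ is the ball of radius $2t$ around $j$. So the conditional mean of $\Psi(X_v)$ varies by at most
$$\delta(\Psi)^\top\sum_{r\le t}A^r\mathbf 1_{D'} .$$
By Lemma 2(iii), this is negligible at $j$. This proves (10).

*Step 3: summation.* Substituting (10) into Step 1 yields
$$R_{\alpha,v}(g_v)-R_{\alpha,v+1}(g_{v+1})\approx\sum_l\mathbb E[\Lambda_l(X_v)]\cdot\bar R_{\alpha,v}(y_{v,l}).$$
Sum over all sources born by time $v$. By (8), the right side becomes $\sum_l\mathbb E[\Lambda_l(X_v)]\cdot\dot y_{v,l}$. Its $l$-th term is exactly $R_{\alpha',v+1}(g_{v+1})$, where $\alpha'$ is the source born at agent $l$ at time $v+1$. Hence $S_v-S_{v+1}$ is negligible at $i$, and (a) follows.

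*Step 4: the special cases.* If $f$ is additive, then $f(Z_t)-f(X_t)$ is determined by the variables in $\mathcal C$ and is bounded by $\sum_{m\in D}\delta_m(f)$. The modification in Step 2 gives $R_{\alpha,t}(f)\approx\bar R_{\alpha,t}(f)$. Part (b) now follows from (a) and (8).

Without strong links, $Z$ differs from $X$ only at $j$, so $|f(Z_t)-f(X_t)|\le\delta_j(f)$. Make the modification of Step 2. In addition, let every other agent compute its field with a fixed letter in place of coordinate $j$. By Lemma 2(i), this changes the path law by at most a further $2Bt\sqrt\eta$.

The pair at $j$ now has its fluid law and is independent of all other coordinates. Averaging over those coordinates gives $R_{\alpha,t}(f)\approx\bar R_{\alpha,t}(\tilde f)$. Part (c) follows from (a) and (8). ∎

### B.4 Proofs of Theorem 1 and Corollary 1

*Proof of (3).* Fix $f$. For each $i$, choose a pair $s,s'$ attaining $\delta_i(T^tf)$, and let $M_r$ be the response matrix of these pairs at step $r$. Apply Proposition 3(a) to $2t$ layers. Take $\nu_0$ to be the point mass at $s$, and $u$ to be the difference of the point masses at $s'_i$ and $s_i$.

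Let $q_r$ be the vector of probabilities that a frozen copy and $X$ have different states at the start of step $r$. The two processes use the same fields. So their actions differ with probabilities at most $\Pi q_r$, and
$$q_{r+1}\le E^{\mathrm s}q_r+E^{\mathrm a}\Pi q_r=Hq_r .$$
This also holds conditionally on the past.

The initial source therefore contributes at most $\delta(f)^\top H^te_i$. A source at $j$ created by either layer of step $r$ has weight at most $2(WM_r)_{ji}$. At the start of step $r+1$, its copies differ from $X$ only on $N(j)$. Summing over sources gives
$$\delta(T^tf)^\top\le\delta(f)^\top\Big(H^t+c\sum_{r<t}H^{t-1-r}AWM_r+c^t\sqrt\eta\,A^{ct}\Big).$$
Now use $\|M_r\|\le\widehat\gamma_r$ and $\|A\|\le3B$.

*Proof of (4).* Let $M$ be a response matrix at step $t$. Apply Proposition 3(b) to $t$ steps followed by one policy layer. This kernel has gain at most $3B\gamma(T^t)$.

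For column $i$, use $f=\sum_j\mathbf 1\{\dot\mu_{t,j}(s_j,a_j)>0\}$. Its fluid response is $\sum_jM_{ji}$, and $\|\delta(f)\|_\infty\le1$. Hence $\sum_jM_{ji}\le3B\gamma(T^t)+c^t\sqrt\eta$.

For row $j$, use $f=\mathbf 1\{(s_j,a_j)=b\}$, which has $\|\delta(f)\|_1\le1$. Sum the absolute responses over $i$ and then over the at most $B$ letters $b$. This gives $\sum_iM_{ji}\le c\gamma(T^t)+c^t\sqrt\eta$. ∎

*Proof of Corollary 1.* Under the hypotheses of (a), inequality (3) gives
$$\gamma(T^{t_0})\le C\lambda^{t_0}+cC^2t_0\lambda^{t_0-1}+c^{t_0}\sqrt\eta .$$
Choose $t_0$, and then $\eta_0$, so that the right side is at most $(\lambda')^{t_0}$. Submultiplicativity and the bound $\gamma(T)\le9B^2$ give (a). Part (b) follows directly from (4), and from (7) when $t=0$. ∎

### B.5 Proof of Theorem 2

Without strong links, a layer acts on marginals by $\mu_j\mapsto\sum_b\mu_j(b)k_j(\cdot\mid b,y_j(\mu))$, where $y_j(\mu)$ is the mean field. The $(j,i)$ block of its derivative is
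$$u\ \longmapsto\ \mathbf 1\{i=j\}\sum_bu(b)\,k_j(\cdot\mid b,y_j(\mu))+W_{ji}\sum_b\mu_j(b)\,\nabla k_j(\cdot\mid b,y_j(\mu))\cdot u(\varphi_{ji}).$$
Composing two layers and using (2), we obtain the entrywise bounds
$$|DF(\mu)|\preceq cA^2,\qquad|DF(\mu)-DF(\mu')|\preceq c\,d(\mu,\mu')A^2 .$$

Applying (6) to functions of one coordinate shows that the marginals of $\dot\nu$ after $t$ steps are $D(F^t)(\mu)_{ji}\,u$. Let $\bar M_t$ be the entrywise supremum of $|D(F^t)(\mu)|$ over $\mu$. Then
$$\gamma(T^t)\le\|\bar M_t\|+c^t\sqrt\eta,\qquad\sup_\mu\|D(F^t)(\mu)\|\le c\,\gamma(T^t)+c^t\sqrt\eta.\tag{11}$$

The first inequality is Proposition 3(c) with point masses as initial laws. It also holds for time-dependent policies, with $F^t$ replaced by the composition of their mean-field maps.

For the second, repeat the proof of (4) with $\nu_0=\bigotimes_j\mu_j$, using $|\dot\nu_0(g)|\le\delta_i(g)$. The norm of each block is attained when $u$ is a difference of two point masses, and there are at most $B^2$ such choices.

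(a) Put $J=DF(\mu^\star)$. The chain rule gives
$$D(F^t)(\mu)=J^t+\sum_{r<t}J^{t-1-r}\big(DF(F^r(\mu))-J\big)D(F^r)(\mu).$$
Take entrywise suprema and use (5). The numbers $a_t=\lambda^{-t}\|\bar M_t\|$ then satisfy
$$a_t\le C+\frac{cC^2}{\lambda}\sum_{r<t}\lambda^ra_r .$$
The discrete Gronwall inequality yields
$$\|\bar M_t\|\le C\exp\Big(\frac{cC^2}{\lambda(1-\lambda)}\Big)\lambda^t.\tag{12}$$
Choose $t_0$, and then $\eta_0$, so that (11) gives $\gamma(T^{t_0})\le(\lambda')^{t_0}$. Conclude by submultiplicativity.

(b) Choose $t_0$, and then $\eta_0$, so that (11) gives $\|D(F^{t_0})(\mu)\|\le(\lambda')^{t_0}$ for all $\mu$. The product of simplices is convex, so $F^{t_0}$ contracts the metric $d$ by the factor $(\lambda')^{t_0}$.

Let $\mu^\star$ be its unique fixed point. Since $F(\mu^\star)$ is also fixed by $F^{t_0}$, we have $F(\mu^\star)=\mu^\star$. Consequently $\|DF(\mu^\star)^{t_0}\|\le(\lambda')^{t_0}$. Both parts of (5) follow by splitting $t$ into blocks of length $t_0$. ∎

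## Appendix C Proof of Proposition 2

(a) Give every agent other than $i$ a state with $x=z$. Change the state of agent $i$ from $(-1,1)$ to $(1,-1)$. Under any policy, the law of $x'_j$ moves by $\tanh(2\beta W_{ji})\ge\beta W_{ji}$ in total variation. Hence $H^\pi\succeq C^\pi\succeq\beta W$, and $\rho(W)=1$.

(b) With features $(x_i-z_i)/2$, the system is a $(B,\eta)$-network without strong links, where $B$ depends only on $\beta$ and $\tau$. The map $F$ depends on $\mu$ only through the vector $m$ of means of $x_j-z_j$. This vector evolves by
$$m'=g(Wm),\qquad g(u)=\tanh(\beta u)-\tanh(u/\tau),$$
with $g$ applied coordinatewise.

The derivative of $b\mapsto b\operatorname{sech}^2(bu)$ equals $\operatorname{sech}^2(v)(1-2v\tanh v)$, where $v=bu$. It lies in $[-1,1]$, because $0\le2v\tanh v\le2|\sinh v|\le\cosh^2v$. Thus $|g'|\le|\beta-1/\tau|$.

Inside the window, this bound is below one. So $m$ tends to zero geometrically in the supremum norm, and $F^t(\mu)$ tends to the vector $\mu^\star$ of uniform laws. The linearization at $\mu^\star$ acts on $m$ as $(\beta-1/\tau)W$. Hence (5) holds, and Theorem 2(a) applies.

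(c) The vector $\mu^\star$ is still a fixed point, and $\|DF(\mu^\star)^t\|$ grows like $|\beta-1/\tau|^t$. A stable map has only one fixed point, so $F$ is not stable for any constants. Apply Theorem 2(b). ∎

## Appendix D Proofs from Section 5

Let $\mu^\star$ be the equilibrium of $\pi^0$. A *plan* of length $L$ is a family of decision rules $p_{t,j}(a\mid x)$ for $0\le t<L$. Its flow starts from $\bar\mu_0=\mu^\star$ and obeys
$$\bar y_{t,j}=\sum_iW_{ji}\bar\mu_{t,i},\qquad\bar\mu_{t+1,j}=\sum_{x,a}\bar\mu_{t,j}(x)\,p_{t,j}(a\mid x)\,P_j(\cdot\mid x,a,\bar y_{t,j}).$$
Its value is $\sum_{t<L}\sum_j\sum_{x,a}\bar\mu_{t,j}(x)\,p_{t,j}(a\mid x)\,r_j(x,a,\bar y_{t,j})$.

### D.1 From a centralized policy to a plan

The next lemma uses only the form of the model and its Lipschitz bounds. It holds with any vector of laws in place of $\mu^\star$.

**Lemma 3.** Some plan of length $L$ has value at least $\min_sV_L(s)-c^L\eta^{1/4}n$.

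*Proof.* Draw $s_0$ from $\bigotimes_j\mu^\star_j$ and run an optimal deterministic Markov policy for horizon $L$. Independently, put each agent in a set $U$ with probability $\theta=\sqrt\eta$. Let $\mathcal I$ consist of $U$ and the states $s_{t,i}$ for $i\in U$ and $t<L$. Let $\omega_{t,j}$ be the law of $(s_{t,j},a_{t,j})$ given $\mathcal I$, and let $\omega^{\mathrm s}_{t,j}$ be its state marginal.

First, $\mathcal I$ nearly determines the fields. The estimator $\theta^{-1}\sum_{i\in U}W_{ji}e_{s_{t,i}}$ of $y_j(s_t)$ has mean squared error at most $\eta/\theta$. The conditional mean $\widehat y_{t,j}=\sum_iW_{ji}\omega^{\mathrm s}_{t,i}$ does at least as well. Hence
$$\mathbb E|y_j(s_t)-\widehat y_{t,j}|\le\eta^{1/4}.\tag{13}$$

Second, conditioning on $\mathcal I$ barely changes a typical transition. The set $U$ is independent of the trajectory, so the mutual information between $\mathcal I$ and the trajectory is at most $\theta nL\log B$. By the chain rule, this also bounds, for each $t$,
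$$\mathbb E\ \mathrm{KL}\Big(\operatorname{Law}(s_t\mid s_{<t},\mathcal I)\ \Big\|\ \operatorname{Law}(s_t\mid s_{<t})\Big).$$
The second law is a product, so this relative entropy is at least the sum of the relative entropies of the marginals. Pinsker's inequality and Cauchy–Schwarz give
$$\frac1n\sum_j\mathbb E\,\big\|\operatorname{Law}(s_{t,j}\mid s_{<t},\mathcal I)-\operatorname{Law}(s_{t,j}\mid s_{<t})\big\|_{\mathrm{TV}}\le c\sqrt L\,\eta^{1/4}.\tag{14}$$

Average over $s_{<t}$ given $\mathcal I$ and use (13). In the averaged norm of (14), and for $t\ge1$, the law $\omega^{\mathrm s}_{t,j}$ is within $c\sqrt L\,\eta^{1/4}$ of
$$\sum_{x,a}\omega_{t-1,j}(x,a)\,P_j(\cdot\mid x,a,\widehat y_{t-1,j}).$$
For $t=0$, it is within the same distance of $\mu^\star_j$.

Define a random plan by $p_{t,j}(a\mid x)=\omega_{t,j}(a\mid x)$, chosen arbitrarily at states of probability zero. Let $e_t=\frac1n\sum_j\mathbb E\|\omega^{\mathrm s}_{t,j}-\bar\mu_{t,j}\|_{\mathrm{TV}}$. The columns of $W$ sum to one, so
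$$e_0\le c\sqrt L\,\eta^{1/4},\qquad e_{t+1}\le c\,e_t+c\sqrt L\,\eta^{1/4}.$$
At step $t$, the expected reward of the plan differs from that of the optimal policy by at most $cn(e_t+\eta^{1/4})$. The expected value of the plan therefore satisfies the stated bound, and so does its value for some realization of $\mathcal I$. ∎

### D.2 Proof of Theorem 3

The second inequality of the theorem follows from $\bar r^\star\le\frac1\ell\max_sV_\ell(s)$. For the first, put $v=\frac1\ell\min_sV_\ell(s)$, so that $v\le n$. We prove the bound with $c\varepsilon$ in place of $\varepsilon$, which suffices.

*Step 1: a plan with room for corrections.* Consider the MDP in which each action is independently replaced by a uniform one with probability $\xi$. It has the same form and the same Lipschitz bounds as the original. Let $V^\xi_t$ be its optimal values.

The Bellman recursion gives $\delta(V_{t+1})\le c\mathbf 1+A\delta(V_t)$, so $\|\delta(V_t)\|_1\le c^tn$. It also gives
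$$\|V^\xi_{t+1}-V_{t+1}\|_\infty\le\|V^\xi_t-V_t\|_\infty+\xi n+\xi\|\delta(V_t)\|_1 .$$
We can therefore fix $\xi>0$, depending only on $B,\ell,\varepsilon$, so that $\min_sV^\xi_\ell(s)\ge\ell(v-\varepsilon n)$.

Restarting an optimal policy every $\ell$ steps shows that $\min_sV^\xi_L(s)\ge L(v-\varepsilon n)$ for every multiple $L$ of $\ell$. Apply Lemma 3 to the perturbed MDP. This gives a plan for the original MDP in which every action has probability at least $\xi/B$, and whose value is at least
$$L(v-\varepsilon n)-c^L\eta^{1/4}n.\tag{15}$$
Note that $\xi$ does not depend on $L$, which we choose below.

*Step 2: tracking the plan.* Fix $t,j,x$. Abbreviate $p=p_{t,j}(\cdot\mid x)$, $\bar y=\bar y_{t,j}$ and $\mathsf P=\mathsf P_{j,x}$. Let $\mathsf P(y)^+$ be the Moore–Penrose right inverse of the restriction of $\mathsf P(y)$ to zero-sum vectors. By (A1) and (2), it and its first two derivatives are bounded by $c$.

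Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Define
$$\pi_{t,j}(\cdot\mid x,y)=p+\psi\Big(\frac{|y-\bar y|^2}{\varrho^2}\Big)\,\mathsf P(y)^+\big(\mathsf P(\bar y)-\mathsf P(y)\big)p .$$
The correction has sum zero and norm at most $c\min\{|y-\bar y|,\varrho\}$. Fix $\varrho>0$, depending only on $B$ and $\xi$, so that all probabilities stay above $\xi/(2B)$. This policy satisfies (2) with a constant $B'$ depending only on $B$ and $\xi$.

For $|y-\bar y|\le\varrho$ we have $\mathsf P(y)\pi_{t,j}(\cdot\mid x,y)=\mathsf P(\bar y)p$. So on the set $d(\mu,\bar\mu_t)<\varrho/2$, the mean-field map of this step applies a fixed Markov matrix to each $\mu_j$ separately. On that set it sends $\bar\mu_t$ to $\bar\mu_{t+1}$ and does not increase $d$. Its derivative there is block diagonal, with blocks of norm at most one.

*Step 3: locality.* Using (5) and (12) for $\pi^0$, fix $t_0$ such that
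$$\|\bar M_{t_0}\|\le\tfrac14,\qquad C\lambda^{t_0}\le\min\{\varrho/4,\ \varepsilon\}.$$
Then fix a multiple $L$ of $\ell$ with $L\ge t_0/\varepsilon$. One period of the policy consists of $t_0$ steps of $\pi^0$ followed by the $L$ tracking steps.

From any start, the fluid state is within $C\lambda^{t_0}$ of $\mu^\star=\bar\mu_0$ after the first phase. By Step 2, it stays that close to the plan throughout the second phase. So the blocks of the derivative of the period map are bounded entrywise by $\bar M_{t_0}$.

Apply the first inequality of (11) with the constant $\max\{B,B'\}$. For sufficiently small $\eta$, the gain over one period is at most $\frac12$. Each single step has bounded gain. The policy is therefore $(C',\lambda')$-local, with constants of the stated dependence.

*Step 4: reward.* During tracking, the fluid marginals, fields and decision rules are all within $c\varepsilon$ of those of the plan, where $c$ depends only on $B$. So the fluid reward of this phase is within $c\varepsilon Ln$ of the plan's value.

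By Lemma 1, the true expected reward of this phase is within $\varepsilon Ln$ of the fluid reward once $\eta$ is sufficiently small. This holds for every state at the start of the period. For sufficiently small $\eta$, the last term of (15) is also at most $\varepsilon Ln$.

Rewards in the first phase are nonnegative. Each period therefore earns at least $L(v-c\varepsilon n)$ in expectation. Dividing by the period length $L+t_0\le(1+\varepsilon)L$ and using $v\le n$ gives $\bar r\ge v-c\varepsilon n$. ∎
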